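# How Many Kernels per Round? Optimal Stochastic Selection for Online Multiple Kernel Classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Online multiple kernel classification can be made cheaper by combining only a few kernels for each prediction, or by updating only a few kernels with each example. We ask how these two savings interact. Suppose that one of $m$ kernels has Perceptron mistake bound $D$, and that in each round the learner may combine $c$ kernels and update $k\ge c$ kernels. We prove that, up to logarithmic factors, the optimal expected number of mistakes in $T$ rounds is
$$\min\Big\{T,\ D+\frac{mD}{ck}+\frac{mD^{2/3}}{k}\Big\}.$$
The two budgets therefore multiply, whereas a deterministic learner can only achieve $\min\{T,mD/c\}$. In particular, when $D\ge m^{3/2}$, about $\sqrt m$ randomly selected kernels per round are as good as all $m$. The proposed algorithm boosts a random committee of kernels and tests the other kernels on the examples that the committee finds hard, using far fewer examples than learning would require.

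**Keywords** Online Learning · Multiple Kernels · Stochastic Selection · Perceptron · Boosting · Mistake Bounds

## 1 Introduction

In Online Multiple Kernel Classification (OMKC), a learner labels a stream of examples using a pool of $m$ kernels, without knowing which kernel suits the data. Hoi et al. (2013) run one Perceptron per kernel and combine them by Hedge. This makes $O(D+\ln m)$ mistakes, where $D$ is the Perceptron bound of the best kernel. Since using every kernel in every round is expensive, they introduce two strategies. *Stochastic combination* samples the kernels used for prediction, and *stochastic updating* samples the kernels that learn from the example. Their bound for stochastic updating is larger by a factor of at least $m$.

This design raises a question that appears not to have been studied: **can combining more kernels compensate for updating fewer?** One would expect not. With $k$ updates per round, a typical kernel sees a fraction $k/m$ of the data, and the good kernel needs about $D$ informative examples to be learned. This suggests $mD/k$ mistakes, however the predictions are formed.

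We show that the answer is yes, and we determine the trade-off up to logarithmic factors. The good kernel can be recognized well before it has been learned, for three reasons.

1. A Perceptron trained on $n\ll D$ sampled examples may be useless. For the good kernel, however, its *mean prediction* over the sampling has an advantage of about $n/D$, on every sequence.
2. Once $n\gtrsim D^{2/3}$, the inner product of two independently trained Perceptrons certifies this advantage.
3. After boosting over $c$ random kernels, a typical kernel has advantage only about $1/c$.

Hence about $D/c+D^{2/3}$ examples distinguish the good kernel from a typical one. Giving every kernel one such example costs about $m/k$ mistakes. We also prove that neither term can be avoided.

Section 2 discusses earlier work, and Section 3 states the problem and the main theorem. Section 4 develops the algorithm, and Section 5 proves the lower bounds. Sections 6 and 7 give open questions and conclusions.

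## 2 Related Work

Our work draws on online learning with limited selection, and on boosting and testing.

### 2.1 Online Learning with Limited Selection

For $m$ fixed experts of which $k$ are observed per round, Seldin et al. (2014) obtain regret $\sqrt{mT/k}$ up to logarithms. The protocol closest to ours is that of Saad and Blanchard (2023), who combine $c$ fixed experts and observe $k$. For bounded exp-concave losses and $k\ge3$, they achieve regret $O((m/k)\ln m)$ with $c=2$, and they prove an $\Omega(m/k)$ lower bound for every $c\ge2$. In their setting, combining more than two experts brings essentially nothing.

For experts that must themselves be trained, Yang et al. (2012) and Li and Liao (2022) study kernel selection with one kernel per round. Li et al. (2024) sample several hypothesis spaces per round. Latypov et al. (2025) train $k$ black-box learners of regret $T^\alpha$ and deploy one, obtaining the rate $\sqrt{mT/k}+(m/k)^{1-\alpha}T^\alpha$.

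These works bound regret, while we bound mistakes as Hoi et al. (2013) do. Their common scheme of training separate learners and tracking the best gives about $mD/k$ mistakes in our setting (Proposition 1). We know of no earlier bound that improves on this.

### 2.2 Boosting and Testing

We use bagging (Breiman 1996; Oza and Russell 2001) and online boosting with logistic weights (Beygelzimer et al. 2015). Xia and Hoi (2013) boost over kernels in the batch setting. Our analysis of sampling noise adapts a decomposition from stochastic approximation (Aguech et al. 2000; Bach and Moulines 2013).

Balcan et al. (2012) and Kong and Valiant (2018) show, under distributional assumptions, that testing a linear model can take fewer examples than learning it. Our test makes no such assumption. The exponent $2/3$ also arises in closeness testing (Chan et al. 2014). One of our lower bounds adapts the moment-matching method for support size estimation (Raskhodnikova et al. 2009; Wu and Yang 2019).

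## 3 A Framework for OMKC with Selection Budgets

### 3.1 Problem Setting and Main Result

Kernels $\kappa_1,\dots,\kappa_m$ with $\kappa_i(x,x)\le1$ and examples $(x_t,y_t)$, $t\le T$, with $y_t\in\{-1,+1\}$ are fixed in advance. We use the benchmark of Hoi et al. (2013),
$$F(\kappa)=\min_{f\in\mathcal H_\kappa}\Big(\|f\|^2+2\sum_{t=1}^T\max\{0,1-y_tf(x_t)\}\Big),$$
and assume that $\min_iF(\kappa_i)\le D$. For example, this holds if some kernel separates the data with margin $D^{-1/2}$. Round $t$ has two steps.

1. **Combination.** The learner queries a set $C_t$ of at most $c$ kernels and predicts a label.
2. **Updating.** The learner receives $y_t$ and may query further kernels. The set $U_t\supseteq C_t$ of all kernels queried in the round has size at most $k$.

A query to kernel $i$ returns $\kappa_i(x_s,x_t)$ for $s=t$ and for every $s<t$ with $i\in U_s$. The learner has no other access to the instances and is otherwise unrestricted.

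Let $M_{\rm S}$ and $M_{\rm D}$ be the minimax expected numbers of mistakes of stochastic and deterministic learners. Throughout, $1\le c\le k\le m$, $2\le D\le T$ and $L=\ln(4mT)$.

**Theorem 1** *With absolute implied constants,*
$$M_{\rm S}=O\Big(L^6\min\Big\{T,\ D+\frac{mD}{ck}+\frac{mD^{2/3}}k\Big\}\Big),$$
$$M_{\rm S}=\Omega\Big(\min\Big\{T,\ D+\frac{mD}{ck\ln^2D}+\frac{mD^{2/3}}k\Big\}\Big).$$
*Moreover, $M_{\rm D}=\Omega(\min\{T,mD/c\})$ and $M_{\rm D}=O(L\min\{T,mD/c\})$.*

The theorem follows from Proposition 1 and Theorems 2 and 3 below. Table 1 lists some special cases.

Table 1: Optimal mistake bounds for $T\ge mD$, up to logarithmic factors.

| Learner | Budgets | Mistakes |
|---|---|---|
| Deterministic | any $c\le k$ | $mD/c$ |
| Stochastic | $c=1$ | $mD/k$ |
| Stochastic | $c=k$ | $D+mD/k^2+mD^{2/3}/k$ |
| Stochastic | $k=m$ | $D$ |

**Corollary 1** *Let $T\ge mD$. Up to logarithmic factors, the full-information bound $D$ is attainable if and only if $ck\ge m$ and $k\ge mD^{-1/3}$. For $c=k$, the necessary and sufficient number of kernels per round is $\sqrt m+mD^{-1/3}$ for stochastic learners and $m$ for deterministic learners.*

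### 3.2 Baseline Strategies

We first record what Perceptron and Hedge give by themselves.

**Proposition 1** *We have $M_{\rm S}=O(\frac mk(D+\ln k))$ and $M_{\rm D}=O(\frac mc(D+\ln c))$.*

*Proof* We use two standard facts (Freund and Schapire 1997; Hoi et al. 2013, Appendix A). A Perceptron with kernel $\kappa$ makes at most $F(\kappa)$ mistakes. Hedge with discount $1/2$ on $g$ experts, the best of which errs $Z$ times, makes at most $2Z\ln2+2\ln g$ expected mistakes when it follows a sampled expert, and at most twice as many when it follows the weighted majority.

Split the kernels into $\lceil m/g\rceil$ groups of size at most $g$. Run Hedge on fresh Perceptrons for one group until all of them have erred more than $D$ times, and then move to the next group. The group of the good kernel is never abandoned, and each group costs $O(D+\ln g)$. Take $g=k$ with a sampled expert, or $g=c$ with the weighted majority. ∎

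## 4 The Proposed Algorithm

### 4.1 The Sampled Perceptron

Write $[z]_b=\max\{-b,\min\{b,z\}\}$. Fix a kernel $\kappa$, a block of consecutive rounds, and weights $\omega_t\in[0,1]$ on the block. The *sampled Perceptron*, with step size $\eta$ and sampling rate $p\in(0,1]$, starts from the zero function and sets
$$h_t=[f_t(x_t)]_1,\qquad f_{t+1}=f_t+\eta\,\xi_t(y_t-h_t)\,\kappa(x_t,\cdot),$$
where the coins $\xi_t\sim{\rm Bernoulli}(p\omega_t)$ are independent. Let $f$ be its final classifier, and define
$$\lambda=\eta p,\qquad a_t={\rm E}h_t,\qquad \mu=\|{\rm E}f\|^2,\qquad \Omega=\sum_t\omega_t,$$
$$G=\sum_t\omega_t(2y_ta_t-a_t^2),\qquad N=\sum_t\omega_ta_t^2,\qquad Q=\sum_{t:|a_t|>1/2}\omega_t.$$
The *gain* $G$ is the weighted squared loss saved by predicting $a_t$ instead of $0$. The next lemma relates it to $\mu$, which two independent runs can estimate.

**Lemma 1** *Suppose that $\eta\le1/400$ and $Te^{-1/(300\eta)}\le\lambda$. Then:*

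*(a) $G\ge\mu/\lambda+N/2-40\lambda\Omega$.*

*(b) If $f'$ is an independent copy of $f$, then $\langle f,f'\rangle$ has mean $\mu$ and variance at most $2\sigma\mu+\sigma^2$, where*
$$\sigma=8\eta\sqrt{\lambda\Omega}+16\eta\lambda Q+12\lambda^2\Omega.$$

*(c) If $F(\kappa)\le D$, then $\sqrt{\mu D}\ge\lambda\big((\Omega-Q)/2-D\big)$.*

The proof is in Appendix A. The usual potential ${\rm E}\|f_t\|^2$ cannot be used, because sampling noise can contribute far more to it than $\mu$ does. We subtract that noise explicitly.

We now fix the parameters. For a sufficiently large absolute constant $A$, let
$$\rho=\max\Big\{D^{-1/3},\frac{4AL^2}c\Big\},\qquad J=\Big\lceil\frac{AL^2}\rho\Big\rceil,\qquad \eta=\frac1{AL},\qquad R=\lceil AL\rceil,$$
$$p=\min\Big\{\frac k{12Rm},\frac\rho{AL}\Big\},\qquad W=\frac{\rho D}\lambda,\qquad \theta=\rho^2D.$$
Here $\rho$ is the advantage to be detected, $J$ is the committee size, and $W$ is the weight of a block.

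If $\rho>1/10$, then $D<1000$ or $c<40AL^2$, and Proposition 1 already gives the upper bound of Theorem 1. We therefore assume $\rho\le1/10$. The definitions give
$$J\le\frac c2,\quad \lambda J\le\frac2A,\quad W\ge A^2D,\quad 1\le\sqrt{\lambda W}\le\theta=\lambda\rho W,\quad \lambda^2W\le\frac\theta{A^2}.\tag{1}$$
Since $\lambda\ge1/(24A^2L^2mT)$, the hypotheses of Lemma 1 hold.

### 4.2 Testing Kernels by Stochastic Updating

Call a block *complete* if $W\le\Omega\le2W$. Call a complete block *weak* for $\kappa$ if $G<\rho W/1000$. Algorithm 1 rejects a kernel on its weak blocks. It queries the kernel only in rounds where one of its $2R+1$ coins equals 1.

> **Algorithm 1** Kernel Test
>
> INPUT: a kernel and a complete block with weights $\omega_t$.
>
> 1. Run $2R$ independent sampled Perceptrons, arranged in $R$ pairs.
> 2. Independently *probe* each round with probability $p\omega_t$. In a probed round, check whether it is *flagged*, meaning that the average of the $2R$ predictions $h_t$ exceeds $3/8$ in absolute value.
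> 3. **Pass** if (i) at least $p\rho W/2$ probed rounds are flagged, or (ii) the final classifiers of at least $R/2$ pairs have inner product at least $\theta/16$. Otherwise **fail**.

**Lemma 2** *Fix a kernel $\kappa$ and a complete block, and let $\delta=(4mT)^{-3}$. If $F(\kappa)\le D$, the test passes with probability at least $1-\delta$. If the block is weak for $\kappa$, the test fails with probability at least $1-\delta$.*

*Proof* Below, "with high probability" means with probability at least $1-\delta/3$, which is ensured by taking $A$ large. By Hoeffding's inequality, with high probability the average prediction is within $1/8$ of $a_t$ in every round. The total weight of the flagged rounds then lies between $Q$ and $16N$. The probes are independent of the flags, and $p\rho W=\theta/\eta\ge AL$. Also, by (1),
$$Q\le\rho W\quad\Longrightarrow\quad\sigma\le(28\eta+24/A^2)\theta\le\theta/250.\tag{2}$$

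Suppose that $F(\kappa)\le D$. If $Q>\rho W$, a Chernoff bound shows that (i) holds with high probability. Otherwise, Lemma 1(c) and (2) give
$$\mu\ge(0.4\lambda W)^2/D=0.16\,\theta\ge40\sigma.$$
By Chebyshev's inequality, each inner product is below $\theta/16<\mu/2$ with probability at most $4(2/40+1/1600)<1/4$. Hence (ii) holds with high probability.

Suppose that the block is weak. Lemma 1(a) gives
$$\mu+\lambda N/2\le\theta/1000+80\lambda^2W\le\theta/500.$$
Thus $N\le\rho W/250$, the flagged weight is at most $\rho W/10$, and (i) is false with high probability. Since $Q\le4N$, (2) applies. By Chebyshev's inequality, each inner product reaches $\theta/16$ with probability below $1/100$. Hence (ii) is also false with high probability. ∎

### 4.3 Prediction by Stochastic Combination

The test is useful only if many kernels have weak blocks. Algorithm 2 creates such blocks by boosting a random committee. If few kernels had weak blocks, most committee members would reduce the loss, and the committee would make few mistakes.

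> **Algorithm 2** OMKC by Boosting and Testing
>
> Initialize the pool $I=\{1,\dots,m\}$ and repeat the following *epoch*.
>
> 1. Independently draw $i_0,\dots,i_{J-1}$ uniformly from $I$, and $j^*$ uniformly from $\{0,\dots,J-1\}$.
> 2. At each level $j<J$, open a block and start $\lceil AT^2L\rceil$ independent sampled Perceptrons with kernel $i_j$. Start a test for every kernel in $I$.
> 3. In each round $t$:
>    - Let $\hat a^j_t$ be the average prediction $h_t$ of the Perceptrons at level $j$.
>    - Set $s^0_t=0$ and $s^{j+1}_t=[s^j_t+\hat a^j_t/2]_L$. Predict ${\rm sign}(s^J_t)$.
>    - Receive $y_t$ and set $\omega^j_t=1/(1+\exp(y_ts^j_t))$.
>    - Advance the Perceptrons at level $j$ with weight $\omega^j_t$, and all tests with weight $\omega^{j^*}_t$.
>    - Whenever the block at level $j$ reaches total weight at least $W$, open a new block and restart that level's Perceptrons. If $j=j^*$, also mark the kernels that failed and restart the tests.
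> 4. After $\lceil24LW\rceil$ mistakes in the epoch, delete the marked kernels from $I$ and end the epoch.
>
> If $I$ becomes empty, or a round requires more than $k$ kernels, *abort* and predict $+1$ from then on.

We first analyze one epoch, ignoring the limit of $k$ kernels.

**Lemma 3** *Condition on the history at the start of an epoch. With probability at least $1/8$, either the epoch never reaches its mistake quota, or it marks at least $|I|/8$ kernels.*

*Proof* The committee's behavior does not depend on $j^*$ or on the tests, so we may imagine it running until round $T$. The weights and blocks at level $j$ are determined by the kernels and coins of the levels below $j$. We apply the definitions of Section 4.1 conditionally on these.

For $i\in I$, let $t_j(i)$ be the last round of the first level-$j$ block that is weak for kernel $i$, or $\infty$ if there is none. Let $\tau$ be the round in which the quota is reached, or $\infty$. By Hoeffding's inequality, with probability at least $0.99$ every $\hat a^j_t$ is within $1/T$ of the corresponding mean prediction $a_t$. We claim that on this event,
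$$\tau<\infty\quad\Longrightarrow\quad\text{fewer than }J/4\text{ levels have }t_j(i_j)\ge\tau.\tag{3}$$

Let $\ell(z)=\ln(1+e^{-z})$ and $\omega=1/(1+e^z)$. For $|z|\le L$ and $|u|\le1$,
$$\omega\le\ell(z)\le2L\omega,\qquad \ell(z+u)-\ell(z)=\ln\big(1+\omega(e^{-u}-1)\big)\le-\omega(u-u^2).$$
Clipping to $[-L,L]$ increases $\ell$ by at most $e^{-L}\le1/T$.

Let $\Lambda_j$ and $\Omega_j$ be the sums of $\ell(y_ts^j_t)$ and $\omega^j_t$ over the rounds of the epoch up to $\tau$. Then $\Omega_j\le\Lambda_j\le2L\Omega_j$. Taking $u=y_t\hat a^j_t/2$ gives
$$\Lambda_{j+1}\le\Lambda_j-\frac14\sum G+2,\tag{4}$$
where the sum contains the gains of kernel $i_j$ on the level-$j$ blocks, the last block being cut at $\tau$. The term $2$ covers clipping and the error in $\hat a^j_t$.

Lemma 1(a) holds for every prefix of a block, so $\sum G\ge-40\lambda\Omega_j$. Put $B=8LW$. Since $\lambda B\ge2$, (4) yields
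$$\max\{\Lambda_{j+1},B\}\le(1+11\lambda)\max\{\Lambda_j,B\}.$$
By (1), $e^{11\lambda J}\le2$. Each mistake contributes at least $\ln2$ to $\Lambda_J$, so $\Lambda_J>2B$. It follows that $\Lambda_j>B$ and $\Omega_j\ge4W$ at every level.

If $t_j(i_j)\ge\tau$, no level-$j$ block ending before $\tau$ is weak for $i_j$. There are at least $(\Omega_j-2W)/(2W)\ge\Omega_j/(4W)$ such blocks. Thus $\sum G\ge\rho\Omega_j/4000-40\lambda\Omega_j$, and (4) gives
$$\Lambda_{j+1}\le\Big(1+11\lambda-\frac\rho{32000L}\Big)\Lambda_j.$$
If this happened at $J/4$ levels, we would have $\Lambda_J\le2Te^{-AL/128000}\le2$, a contradiction. This proves (3).

Call level $j$ *early* if fewer than $|I|/8$ kernels $i\in I$ satisfy $t_j(i)\le t_j(i_j)$. Since $i_j$ is uniform and independent of the function $t_j$, each level is early with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ at most $J/2$ levels are early.

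When this event and (3) hold and $\tau<\infty$, at least $J/4$ levels are not early and have $t_j(i_j)<\tau$. At each of them, at least $|I|/8$ kernels have a weak block ending before $\tau$. The independent level $j^*$ is among them with probability at least $1/4$. By Lemma 2, all those kernels are then marked, except with probability $mT\delta$. Finally, $0.74/4-mT\delta\ge1/8$. ∎

**Theorem 2** *For $\rho\le1/10$, Algorithm 2 respects both budgets, runs in time polynomial in $m$ and $T$, and makes*
$$O\Big(L^4\Big(D+\frac{mD^{2/3}}k\Big)+L^6\frac{mD}{ck}\Big)$$
*mistakes in expectation.*

*Proof* Prediction uses at most $J\le c/2$ kernels, and the algorithm runs polynomially many Perceptrons.

First ignore the limit of $k$ kernels. The event of Lemma 3 can occur at most $8\ln m+1$ times, because each occurrence ends the run or shrinks the pool to at most $7/8$ of its size. The expected number of epochs is therefore at most $8(8\ln m+1)$. Together they cost $O(L^2W)$ expected mistakes, and $W=O(L^2(D+\rho mD/k))$. This is the stated bound.

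It remains to bound the cost of aborting. There are at most $T$ epochs with at most $T$ tested blocks each. Hence the good kernel is ever marked with probability at most $T^2\delta\le1/T$.

In each round, the number of test coins equal to 1 has conditional mean at most $(2R+1)mp\le k/4$. It exceeds $k/2$ with probability at most $e^{-k/12}\le T^{-2}$, since $k\ge c\ge40AL^2$. The committee adds at most $k/2$ kernels. Aborting thus has probability at most $2/T$ and adds at most two expected mistakes. ∎

The set $U_t$ can be chosen at the start of the round. To do so, write each test coin as the product of a ${\rm Bernoulli}(p)$ coin drawn in advance and a ${\rm Bernoulli}(\omega_t)$ coin, and query according to the first. For $c=k$, one selected set then serves both purposes, as in the fully stochastic algorithm of Hoi et al. (2013).

Knowledge of $D$ is also unnecessary. Try $D=2,4,8,\dots$, restarting whenever the mistakes exceed four times the bound $O(L^6(D+mD/(ck)+mD^{2/3}/k))$. Once $D\ge\min_iF(\kappa_i)$, each run is the last with probability at least $3/4$. Successive bounds grow by a factor between $2^{2/3}$ and $2$, so only a constant factor is lost.

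## 5 Lower Bounds

We now show that every term is necessary, even for separable data and unlimited computation.

**Theorem 3** *The lower bounds of Theorem 1 hold even when some $f\in\mathcal H_{\kappa_i}$ has $\|f\|^2\le D$ and $y_tf(x_t)\ge1$ for all $t$.*

The proof occupies the rest of this section. We specify each kernel by its feature vectors. A sequence shorter than $T$ is padded by repeating its first example.

### 5.1 Deterministic Selection

Let $n=\lfloor D\rfloor-1$ and $T_0=\min\{T,\lfloor mn/c\rfloor\}$, and let $e_0,e_1,\dots$ be orthonormal. In round $t\le T_0$, give each kernel in $C_t$ the feature $e_t$, and let $y_t$ contradict the prediction. Give every other kernel the feature $y_te_0$. Since the learner is deterministic, this sequence can be fixed in advance, and it forces $T_0$ mistakes.

Some kernel $i$ belongs to $C_t$ at most $n$ times. For that kernel, $e_0+\sum_{t:i\in C_t}y_te_t$ is a separator with squared norm at most $D$. Hence $M_{\rm D}=\Omega(\min\{T,mD/c\})$.

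### 5.2 A Reduction for Stochastic Selection

The bound $M_{\rm S}\ge\lfloor D\rfloor/2$ follows by giving all kernels $\lfloor D\rfloor$ orthonormal features with random labels. For the other two terms, we hide the good kernel among nearly useless kernels that resemble it on small samples.

**Lemma 4** *Let $\mathcal P$ and $\mathcal Q$ be random probability distributions on the unit ball of a Hilbert space. Suppose that:*

*(i) almost surely, some $w$ with $\|w\|^2\le D$ satisfies $\langle w,z\rangle\ge1$ for $\mathcal P$-almost all $z$;*

*(ii) almost surely, $\mathcal Q$ is a mixture giving weight at least $1-1/(10c)$ to a distribution invariant under $z\mapsto-z$;*

*(iii) the Gram matrices of $n$ independent draws from $\mathcal P$ and from $\mathcal Q$ have unconditional laws within total variation distance $1/10$.*

*Then $M_{\rm S}\ge T_0/4$, where $T_0=\min\{T,\lfloor mn/(10k)\rfloor\}$.*

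*Proof* Take independent uniform labels and independent copies $\mathcal Q_1,\dots,\mathcal Q_m$ of $\mathcal Q$. In round $t\le T_0$, give kernel $i$ the feature $y_tz_{i,t}$, where $z_{i,t}$ is an independent draw from $\mathcal Q_i$.

Condition on these distributions, the past, and the learner's coins. With probability at least $0.9$, all $z_{i,t}$ with $i\in C_t$ come from the symmetric components. In that case the queried features are independent of $y_t$. The learner therefore makes at least $0.45\,T_0$ expected mistakes.

Some kernel $i$ is queried at most $kT_0/m\le n/10$ times in expectation, and so at most $n$ times with probability at least $0.9$. Replace its distribution by $\mathcal P$. By (i), the resulting instance is separable as required.

The decision to query $i$ in round $t$ does not depend on $z_{i,t}$. In both experiments we may therefore serve its successive queries from a list of independent draws, using separate draws for the other rounds. By (iii), we can couple the lists so that their first $n$ vectors have the same Gram matrix with probability at least $0.9$. With all other randomness shared, the two runs coincide with probability at least $0.8$. The learner thus makes at least $0.25\,T_0$ expected mistakes on the separable instance. ∎

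For $n=1$, the conditions hold with $\mathcal P$ concentrated on a unit vector $e$ and $\mathcal Q$ uniform on $\pm e$. This covers the cases below in which the desired $n$ is bounded by a constant.

### 5.3 The Term $mD^{2/3}/k$

Let $d=1000n$ and $g\sim\mathcal N(0,I_d)$. Put $X=g/\sqrt{4d}$ if $\|g\|^2\le2d$, and $X=0$ otherwise. Let $\mathcal P$ be the law of $(D^{-1/2},X)$ and $\mathcal Q$ the law of $(0,X)$. Conditions (i) and (ii) are immediate.

By Chebyshev's inequality, some one of $n$ draws is truncated with probability at most $2n/d=1/500$. Without truncation, the two Gram matrices multiplied by $4d$ are $S+(4d/D)\mathbf 1\mathbf 1^\top$ and $S$, where $S$ is the Gram matrix of $n$ standard Gaussian vectors. The law of $S$ is invariant under orthogonal conjugation. We may therefore replace $\mathbf 1\mathbf 1^\top$ by $ne_1e_1^\top$, so that only the entry $S_{11}$ is shifted, by $4dn/D$.

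Now $S_{11}$ is a function of the other entries plus the squared distance of the first vector from the span of the others. This squared distance has the $\chi^2_{d-n+1}$ law and is independent of the other entries. Its density is unimodal with maximum $O(d^{-1/2})$. The shift thus changes the law by $O(n^{3/2}/D)$ in total variation, and (iii) holds for some $n=\Omega(D^{2/3})$.

### 5.4 The Term $mD/(ck)$

Here $\mathcal P$ is supported on at most $D$ orthonormal vectors. The distribution $\mathcal Q$ is mostly noise, but spends a fraction $O(1/c)$ of its mass imitating the repetitions of $\mathcal P$.

*Interpolation.* Let
$$r=\lceil\ln D\rceil+20,\qquad \alpha=\frac1{8000\,cr^2},\qquad \nu=\frac{\alpha D}{200},\qquad n=\lfloor\nu/2\rfloor.$$
We may assume $\nu\ge1600$. Take nodes $u_j=j^2/r^2$ for $0\le j\le r$, and let $b_j=\prod_{i\ne j}(\alpha-u_i)/(u_j-u_i)$ be the Lagrange coefficients at $\alpha$. Then $\sum_jb_j=1$. Since $0<\alpha<u_1$, for $j\ge1$ we have
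$$|b_j|\le\frac\alpha{u_j}\prod_{i\ge1,\,i\ne j}\frac{i^2}{|i^2-j^2|}=\frac\alpha{u_j}\cdot\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le\frac{2\alpha}{u_j}.$$
Hence $\sum_{j\ge1}|b_j|\le4\alpha r^2=1/(2000c)$, and $b_0\ge1/2$. Writing $\delta_u$ for a point mass, define
$$\pi_{\mathcal P}=\delta_\alpha+\sum_{j\ge1}\max\{-b_j,0\}\,\delta_{u_j},\qquad \pi_{\mathcal Q}=b_0\delta_0+\sum_{j\ge1}\max\{b_j,0\}\,\delta_{u_j}.$$
These measures have the same total mass, which lies in $[1,2]$.

*Construction.* From either measure $\pi$, build a random measure as follows. For each $u>0$ in its support, independently create ${\rm Poisson}(\nu\pi(\{u\})/u)$ atoms of mass $u$. Place all atoms at distinct orthonormal vectors. Add a diffuse part of mass $\nu\pi(\{0\})$, each draw from which is a new orthogonal unit vector with a uniform sign. (Formally, use $\pm e_v\in\ell^2([0,1])$ with $v$ uniform.)

Dividing by the total mass $Z$ gives $\mathcal P$ and $\mathcal Q$, respectively. If $Z=0$, use a single atom.

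*Similarity of samples.* Draw a sample of size ${\rm Poisson}(Z)$, and put $\psi_q(u)=e^{-u}u^q/q!$. The numbers of vectors occurring exactly $q$ times, for $q\ge1$, are independent Poisson variables with means $(\nu/q)\int\psi_{q-1}\,d\pi$. By exchangeability, these counts determine the conditional law of the Gram matrix.

The total variation distance between two Poisson laws is at most the difference of their means. The two Gram matrices are therefore at distance at most
$$\nu\sum_{q\ge0}\Big|\psi_q(\alpha)-\sum_jb_j\psi_q(u_j)\Big|\le\nu\,\frac{2^{r+1}}{(r+1)!}\le\nu e^{-(r+1)}\le0.01.$$
For the first inequality, note that for any signs $\varepsilon_q$, the $(r+1)$-th derivative of $\sum_q\varepsilon_q\psi_q$ is bounded by $2^{r+1}$. Then apply the Lagrange remainder formula on $[0,1]$.

In each case the sample size has mean at least $\nu$ and variance at most $4\nu$. It is below $n$ with probability at most $16/\nu\le0.01$. The Gram matrices of exactly $n$ draws are thus at distance at most $0.03$.

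*The remaining conditions.* The expected number of atoms created for $\mathcal P$ is at most $2\nu/\alpha=D/100$. With probability at least $0.99$ there are at most $D$ atoms, and their sum $w$ satisfies (i).

The expected atomic mass of $\mathcal Q$ before normalization is at most $\nu/(2000c)$. With probability at least $0.99$ it is at most $\nu/(20c)$. The diffuse mass is at least $\nu/2$, so (ii) then holds.

Conditioning on these two events raises the distance to at most $0.05$. Lemma 4 applies with $n=\Omega(D/(c\ln^2D))$. Taking the largest of the three stochastic lower bounds completes the proof of Theorem 3. ∎

## 6 Discussions and Future Directions

Several questions remain open.

First, Algorithm 2 is designed to minimize the number of kernels queried. Its constants and its number of bagged copies are impractically large, and we have not evaluated it empirically. We also do not know whether the dependence on $\ln T$ can be removed.

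Second, our upper bound multiplies the whole benchmark $F$, including its hinge loss. It would be interesting to obtain a similar speed-up with a coefficient near one on that loss.

Third, the upper bound assumes a sequence fixed in advance, and the lower bounds treat the kernels as black boxes. Adaptive sequences, or structured pools such as Gaussian kernels of different widths, may have different rates.

Finally, a kernel used for prediction in our model may also learn from the example. This excludes the variant of Hoi et al. (2013) that evaluates every kernel classifier but stores each example in only a few. The optimal rate for that variant is not determined here.

## 7 Conclusions

We determined, up to logarithmic factors, the optimal mistake bound of OMKC with separate budgets for combination and updating. The results give three findings: (1) a deterministic learner gains essentially nothing from updating more kernels than it combines; (2) for a stochastic learner the two budgets multiply, so a common budget yields a quadratic speed-up; (3) this speed-up stops at the full-information bound $D$ or at the cost of showing every kernel $D^{2/3}$ examples, whichever is larger.

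## Appendix A: Proof of Lemma 1

Number the rounds of the block from 1, and write $\phi_t=\kappa(x_t,\cdot)$. Call round $t$ *confident* if $|a_t|>1/2$, and *ordinary* otherwise. This classification is deterministic. The mean classifier satisfies
$${\rm E}f_{t+1}={\rm E}f_t+\lambda\omega_t(y_t-a_t)\phi_t.\tag{5}$$

**Part (c).** Let $f^*$ attain $F(\kappa)$, and let $H_t$ be its hinge loss in round $t$. Since $0\le1-y_ta_t\le2$, (5) gives
$$\langle{\rm E}f,f^*\rangle\ge\lambda\sum_t\omega_t(1-y_ta_t)(1-H_t)\ge\lambda\big((\Omega-Q)/2-D\big).$$
The claim follows from $\|f^*\|\le\sqrt D$.

**The noise process.** Define $\zeta_1=0$ and $e_t=\zeta_t(x_t)$. In confident rounds put $\zeta_{t+1}=\zeta_t$. In ordinary rounds put
$$\zeta_{t+1}=\zeta_t-\lambda\omega_te_t\phi_t+\eta(\xi_t-p\omega_t)(y_t-h_t)\phi_t.$$
Fix $t$ and a function $b$ with $\|b\|\le1$. Define $b_t=b$. Going backwards, put $b_s=b_{s+1}-\lambda\omega_sb_{s+1}(x_s)\phi_s$ in ordinary rounds and $b_s=b_{s+1}$ in confident rounds. These functions are deterministic, and
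$$\langle\zeta_t,b\rangle=\sum_{s<t\text{ ordinary}}\eta(\xi_s-p\omega_s)(y_s-h_s)\,b_{s+1}(x_s).$$
In ordinary rounds, $\|b_s\|^2\le\|b_{s+1}\|^2-\lambda\omega_sb_{s+1}(x_s)^2$. The sum is therefore a martingale with increments bounded by $2\eta$. Its total conditional variance is at most $4\eta\sum_s\lambda\omega_sb_{s+1}(x_s)^2\le4\eta$.

Freedman's (1975) inequality states that a martingale with increments bounded by $\beta$ and total conditional variance at most $v$ deviates by at least $z$ with probability at most $2\exp(-z^2/(2v+2\beta z))$. We obtain
$${\rm E}\zeta_t=0,\qquad {\rm E}\langle\zeta_t,b\rangle^2\le4\eta,\qquad \Pr(|e_t|>1/4)\le2e^{-1/(144\eta)}.\tag{6}$$
Each step of the recursion applies a deterministic contraction and adds a martingale difference, so also ${\rm E}\|\zeta_t\|^2\le4\eta\lambda\Omega$.

**The potential.** Put
$$g_t=f_t-\zeta_t,\qquad V_t={\rm E}\|g_t-{\rm E}g_t\|^2,\qquad \mu_t=\|{\rm E}f_t\|^2,\qquad o_t=f_t(x_t)-h_t.$$
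We bound the increments $\Delta$ of $\mu_t+6V_t$, dropping the index $t$ from scalars. Clipping gives $oh=|o|$ and $o(y-h)\le0$. Also $|o|\le\|f_t\|\le T$. By (5),
$$\Delta\mu\le2\lambda\omega(y-a)\,{\rm E}f_t(x_t)+4\lambda^2\omega.\tag{7}$$

*Ordinary rounds.* Here $g_{t+1}-g_t=\lambda\omega(y-h+e)\phi_t$ and ${\rm Var}(h-e)\le4$. Thus
$$\Delta V\le-2\lambda\omega\,{\rm Cov}(g_t(x_t),h-e)+4\lambda^2\omega.$$
Since $g_t(x_t)=o+(h-e)$ and $|a|\le1/2$,
$${\rm Cov}(g_t(x_t),h-e)\ge{\rm E}[o(h-e-a)]\ge{\rm E}\big[|o|(\tfrac12-|e|)\big]\ge\tfrac14{\rm E}|o|-T\,{\rm E}\big[|e|\,\mathbf 1_{|e|>1/4}\big].$$
By (6) and the Cauchy–Schwarz inequality, the subtracted term is at most $Te^{-1/(300\eta)}\le\lambda$. Hence
$$\Delta V\le-\tfrac12\lambda\omega\,{\rm E}|o|+6\lambda^2\omega.\tag{8}$$
Moreover, $(y-a){\rm E}f_t(x_t)\le ya-a^2+\frac32{\rm E}|o|$. Combining this with (7) and (8) gives
$$\Delta(\mu+6V)\le2\lambda\omega(ya-a^2)+40\lambda^2\omega.\tag{9}$$

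*Confident rounds.* Here $g_{t+1}-g_t=\eta\xi(y-h)\phi_t$, so
$$\Delta V\le-2\lambda\omega\,{\rm Cov}(g_t(x_t),h)+4\eta\lambda\omega.$$
Let $K={\rm Cov}(f_t(x_t),h)$. Clipping is nondecreasing and 1-Lipschitz, so $K\ge{\rm Var}(h)$. By (6), ${\rm Cov}(e,h)\le2\eta+K/2$. Hence
$$\Delta V\le-\lambda\omega K+8\eta\lambda\omega.\tag{10}$$
Since $o(y-h)\le0$,
$$(y-a){\rm E}f_t(x_t)={\rm E}[(y-h)f_t(x_t)]+K\le ya-a^2+K.$$
Using (7), (10) and $48\eta\le1/8<a^2/2$, we get
$$\Delta(\mu+6V)\le2\lambda\omega(ya-a^2)+\tfrac12\lambda\omega a^2+4\lambda^2\omega.\tag{11}$$

**Part (a).** Summing (9) and (11) over the block gives $\mu\le\lambda(G-N/2)+40\lambda^2\Omega$.

**Part (b).** Let $\Gamma_f$, $\Gamma_\zeta$ and $\Gamma_g$ be the covariance operators at the end of the block. Summing (8) and (10) gives ${\rm tr}\,\Gamma_g\le8\eta\lambda Q+6\lambda^2\Omega$. The operator $\Gamma_\zeta$ has norm at most $4\eta$ and trace at most $4\eta\lambda\Omega$, so its Hilbert–Schmidt norm is at most $4\eta\sqrt{\lambda\Omega}$.

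Since $0\preceq\Gamma_f\preceq2\Gamma_\zeta+2\Gamma_g$, we have $\|\Gamma_f\|_{\rm HS}\le\sigma$. By independence, ${\rm E}\langle f,f'\rangle=\mu$ and
$${\rm Var}\langle f,f'\rangle=2\langle{\rm E}f,\Gamma_f\,{\rm E}f\rangle+\|\Gamma_f\|_{\rm HS}^2\le2\sigma\mu+\sigma^2.\qquad∎$$
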